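# Estimating the Swap Distance to Preferential Domains Using Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many comparison queries are needed to find out how far an arbitrary preference profile is from a preferential domain. Dey, Nath, and Shakya considered deletion distances, where their worst-case bounds grow with the number of alternatives $m$ or of agents $n$, and left the swap distance open. We prove that for *every* neutral and normal domain, the normalized swap distance can be estimated to within $\varepsilon$ with a number of queries independent of both $n$ and $m$. No assumption is made on the input profile. The number of queries is polynomial in $1/\varepsilon$ for the single peaked, single crossing, $d$-Euclidean, and group separable domains, among others. In contrast, testing the absence of a free triple, that is, of three alternatives ranked in all six ways, requires $2^{\Omega(1/\sqrt\varepsilon)}$ queries.

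## 1 Introduction

| Domain | Sample complexity |
|---|---|
| Single peaked | $O(\varepsilon^{-12}\log^2\frac1\varepsilon)$ [Theorem 2] |
| Single crossing; single caved; single peaked on a circle; $d$-Euclidean; top restricted; bottom restricted; peak-pit | $\mathrm{poly}(1/\varepsilon)$ [Corollary 1] |
| Group separable; medium restricted | $\mathrm{poly}(1/\varepsilon)$ [Theorem 4] |
| Every neutral and normal domain | depends only on the domain and $\varepsilon$ [Theorem 5] |
| No free triple | $2^{\Omega(1/\sqrt\varepsilon)}$ [Theorem 6] |

*Table 1: Queries needed to estimate the swap distance to within $\varepsilon$ with probability $2/3$.*

Many positive results in social choice assume that preferences come from a restricted domain. Observed profiles rarely satisfy such a restriction exactly [12]. A planner therefore wants to know how close her electorate is to a domain, and would like to learn this from a short poll.

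Dey, Nath, and Shakya [10] formulated this as a testing problem, with closeness measured by deleting preferences or alternatives. They showed that a constant number of queries separates a nearly structured profile from a *uniformly random* one. But an electorate can be far from single peaked without being anywhere near uniformly random. For arbitrary profiles, their single peaked tester uses a number of queries exponential in $m$ when preferences are deleted, and they prove an $\Omega(n)$ lower bound when alternatives are deleted. They close by asking about the swap, footrule, and maximum displacement distances.

The swap distance is the fraction of pairwise comparisons that must change. Unlike deletion, it tolerates small errors that are spread over the whole electorate.

**Example 1.** Take a unanimous profile, cut the common preference into consecutive triples, and let every agent shuffle every triple at random. The swap distance to the single peaked domain is at most $2/(m-1)$. If $m$ is large compared to $n$, then with high probability any three agents put three different alternatives last in some triple. All but two preferences must then be deleted to make the profile single peaked.

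### 1.1 Our Contribution

All our upper bounds come from one algorithm: ask a few random agents to rank a few random alternatives, and output the distance of the resulting small profile to the domain.

(i) For every neutral and normal domain, which is the class considered in [10], this algorithm succeeds with a sample whose size is independent of $n$ and $m$ (Theorem 5).

(ii) We give a general condition under which the sample size is polynomial in $1/\varepsilon$ (Theorem 3). A separate argument covers the group separable and medium restricted domains, which violate the condition (Theorem 4). Polynomial removal lemmas for forbidden configurations follow (Corollary 2).

(iii) Polynomial bounds can fail for a domain with a single forbidden configuration on three alternatives (Theorem 6). The configuration is the free triple, familiar from Arrow's theorem. Separating this domain from a random profile takes $O(1)$ queries [10]. Separating it from all $\varepsilon$-far profiles takes $2^{\Omega(1/\sqrt\varepsilon)}$ queries, even with adaptivity and two-sided error.

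Section 3.6 treats the other two distances proposed in [10].

### 1.2 Related Work

Computing the swap distance exactly is NP-hard for the single peaked domain [13] and for the single crossing domain (see [14, 23]). Faliszewski et al. [14] give further hardness results, and algorithms parameterized by $m$ or by the number of swaps. These algorithms read the entire profile. We know of no earlier estimator for these distances whose query complexity is independent of $n$ and $m$.

Hereditary graph properties are testable [4], and the distance to them can be estimated [15], with only polynomial loss by a recent result of Carenini and Seth [9]. Austin and Tao [6] prove testability for hereditary properties of coloured directed hypergraphs, without explicit bounds. A profile is a ternary relation, but its two ground sets have unrelated sizes. Klimošová and Král' [22] prove that hereditary properties of a *single* permutation are testable in swap distance, and Fox and Wei have announced polynomial bounds for this problem (see [17]). Theorem 6 shows that polynomial bounds do not extend to profiles.

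Several of our ideas have precedents. Lifting a solution from a sample by linear programming duality appears in [2]. VC dimension is used for polynomial testing in [3]. The limit argument for Theorem 5 follows the approach of Lovász and Szegedy [25]. The classical superpolynomial lower bounds for forbidden subgraphs have the form $\varepsilon^{-\Omega(\log(1/\varepsilon))}$ [1]. Ours instead hides a contradiction at the leaves of a deep binary tree, an idea that we credit to the counterexample for ordered binary matrices [27].

## 2 Preliminaries and Problem Formulation

A profile $P=(\succ_v)_{v\in V}$ gives each of $n$ agents a linear order over a set $\mathcal A$ of $m\ge2$ alternatives. We write $\mathrm{pos}_v(a)\in[m]$ for the position of $a$ in $\succ_v$, with $1$ at the top, and $P|_T$ for the restriction of $P$ to $T\subseteq\mathcal A$. Averages over finite sets are uniform.

A *domain* $\mathcal D$ is a collection of sets of preferences. A profile belongs to $\mathcal D$ if one of these sets contains all its preferences. As in [10], all domains are *neutral* (closed under renaming alternatives) and *normal* (closed under deleting alternatives). So that distances are defined, we assume that $\mathcal D$ has a profile over every finite set. We refer to [12] for the standard domains.

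For profiles with the same agents and alternatives, $d(P,Q)$ is the fraction of the $n\binom m2$ pairs $(v,\{a,b\})$ on which $P$ and $Q$ disagree. The *swap distance* to $\mathcal D$ is
$$d(P,\mathcal D)=\min_{Q\in\mathcal D}d(P,Q)=\min_{\mathcal B\in\mathcal D}\ \mathbb E_v\min_{\succ\in\mathcal B}d(\succ_v,\succ).\tag{1}$$

> **Problem 1 ($(\varepsilon,\delta,\mathcal D)$–Swap Distance Estimation).** Given access to an arbitrary profile $P$, output a number that is within $\varepsilon$ of $d(P,\mathcal D)$ with probability at least $1-\delta$.

> **Problem 2 ($(\varepsilon_1,\varepsilon_2,\delta,\mathcal D)$–Swap Distance Test).** Output $1$ if $d(P,\mathcal D)\le\varepsilon_1$ and $0$ if $d(P,\mathcal D)\ge\varepsilon_2$, with error probability at most $\delta$.

An estimator with $\varepsilon=(\varepsilon_2-\varepsilon_1)/3$ solves Problem 2. Throughout, $0<\varepsilon,\delta<1/2$.

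### 2.1 Sketches of a Domain

Two parameters of a domain govern our bounds. The first is $N(t)$, the least number such that, over any set of at most $t$ alternatives, $N(t)$ sets $\mathcal B$ suffice to describe the profiles of $\mathcal D$. We call $\mathcal D$ *succinct* if $\log N(t)$ is polynomially bounded.

The second measures how simply a profile of $\mathcal D$ can be approximated in a way that leaves room for new alternatives. A *score matrix* $Z$ has a real entry $Z(v,a)$ for each agent and alternative. It is *realizable* if some profile in $\mathcal D$ has $a\succ_v b$ whenever $Z(v,a)<Z(v,b)$.

A *box* is a product $\prod_{v\in V}L_v$ of nonempty finite sets of reals. A family of boxes is *safe* if every score matrix whose columns all lie in the union of the boxes is realizable, whatever its number of columns.

**Definition 1.** An *$\eta$-sketch* of a profile $Q\in\mathcal D$ over $T$ consists of a safe family of boxes and a score matrix $Z$ on $V\times T$, with columns in these boxes, such that
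$$\Pr_{v,a,b}\big[(Z(v,a)-Z(v,b))(\mathrm{pos}_v(a)-\mathrm{pos}_v(b))\le0\big]\le\eta.\tag{2}$$
Here $v\in V$ and $a,b\in T$ are independent, and positions refer to $Q$. Let $K(\eta)$ be the least $K$ such that every profile in $\mathcal D$ with at least $K$ alternatives has an $\eta$-sketch with at most $K$ boxes.

For an integer $q$, the *tier matrix* of a profile over $m$ alternatives is $X(v,a)=\lceil q\,\mathrm{pos}_v(a)/m\rceil\in[q]$. For each agent, two distinct random alternatives share a tier with probability at most $(\lceil m/q\rceil-1)/(m-1)\le1/q$.

### 2.2 Sampling Model and Sample Complexity

We use the model of [10]. An algorithm may draw uniformly random agents and ask them to compare pairs of alternatives. Its *sample complexity* is the number of comparisons. Our lower bounds hold even if it may choose the agents.

### 2.3 Standard Tools

**(T1) Finite classes** [21]. For $N$ functions with values in $[0,1]$ and $s$ independent samples, the expected maximum deviation of an empirical mean from its true mean is at most $\sqrt{\ln(2N)/(2s)}$.

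**(T2) Rademacher averages** [24]. For a class $\mathcal F$ of functions on $\mathcal A$, let $R_t(\mathcal F)=\mathbb E\sup_{f}\frac1t\sum_{i\le t}\sigma_if(a_i)$, where the $a_i\in\mathcal A$ and the signs $\sigma_i$ are independent and uniform. A random $t$-subset $T$ satisfies
$$\mathbb E\sup_{f\in\mathcal F}(\mathbb E_Tf-\mathbb E_{\mathcal A}f)\le2R_t(\mathcal F).$$
This is symmetrization, combined with Hoeffding's comparison of sampling with and without replacement [19, 21]. By contraction and the identity $\max(f,g)=(f+g+|f-g|)/2$, the class of pointwise maxima of $K$ members of $\mathcal F$ has Rademacher average at most $KR_t(\mathcal F)$.

**(T3) Packing** [5, 20]. Fix a distribution on a set system of VC dimension at most $d$. Let $\rho(a,b)$ be the probability that the random set contains exactly one of the points $a,b$. Any collection of points with pairwise $\rho>\gamma$ has size $O_d(\gamma^{-2^{d+1}})$.

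**(T4) Gallai's theorem** [16, 18]. If an edge-coloured complete graph on at least two vertices has no triangle with three colours, then its vertices can be partitioned into at least two parts with at most two colours between the parts.

**(T5) Compactness** [26, Propositions 2.1 and 2.4]. Represent a matrix with entries in $[q]$ by its indicator step functions $U^1,\dots,U^q$ on $[0,1]^2$. Repeating all rows, or all columns, equally often does not change these functions, so the matrix need not be square. Every sequence of such matrices has a subsequence $(U_k)$ with the following property. There are measurable $W^1,\dots,W^q\ge0$ with sum $1$, and measure preserving maps $\phi_k,\psi_k$ of $[0,1]$, such that for every $c\in[q]$,
$$\sup_{S,S'\subseteq[0,1]}\Big|\int_{S\times S'}\big(U_k^c(\phi_kx,\phi_ky)-W^c(\psi_kx,\psi_ky)\big)\,dx\,dy\Big|\to0.\tag{3}$$
By the counting lemma, the *density* $\int\prod_{i,j}U_k^{Z(i,j)}(x_i,y_j)$ of any fixed finite matrix $Z$ then converges to its density in $W$.

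## 3 Results

We first reduce estimation to the existence of small sketches. We then construct sketches for the single peaked domain, for wider classes, and finally for all domains. The lower bounds come last.

### 3.1 From Sketches to Estimators

> **Algorithm 1: $(\varepsilon,\delta,\mathcal D)$–Swap Distance Estimator**
>
> 1. Let $\eta=\varepsilon/27$, $K\ge K(\eta)$, $q=\lceil1/\eta\rceil$, $t=\lceil4K^2q/\eta^2\rceil$, and $s=\lceil\ln(2N(t))/\eta^2\rceil$.
> 2. Choose a random set $T$ of $\min(t,m)$ alternatives and $s$ independent random agents.
> 3. Sort $T$ for each sampled agent, and compute the swap distance of the resulting profile to $\mathcal D$.
> 4. Repeat steps 2 and 3 independently $O(\log\frac1\delta)$ times and return the median.

**Theorem 1.** *If $K(\varepsilon/27)$ is finite, Algorithm 1 solves Problem 1 with sample complexity $O(st\log t\log\frac1\delta)$. It always returns $0$ on profiles in $\mathcal D$.*

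A repair of the whole profile restricts to a repair of the sample. The difficulty is the converse, because the best repair of the sample is chosen after the sample has been seen. The next lemma provides this converse.

**Lemma 1.** *Let $X$ be the tier matrix of $P$. Let $\mathcal F$ consist of the functions*
$$f(a)=\max_{j\in[K]}\ \mathbb E_v\,g_j(v,X(v,a)),\qquad g_j:V\times[q]\to[-1,1].$$
*For a set $T$ of $t$ alternatives, let $\Delta(T)=\sup_{f\in\mathcal F}(\mathbb E_Tf-\mathbb E_{\mathcal A}f)$. Let $\tau(T)$ be the probability that $X(v,a)=X(v,b)$ for a random $v$ and distinct random $a,b\in T$. Then*
$$d(P,\mathcal D)\le d(P|_T,\mathcal D)+\eta+\tau(T)+\Delta(T)+1/m.$$

*Proof.* Let $Q\in\mathcal D$ be closest to $P|_T$. Take an $\eta$-sketch of $Q$, with matrix $Z$ and boxes $\Gamma_j=\prod_vL_{j,v}$ for $j\in[K]$. Put $\Gamma=\bigcup_j\Gamma_j$. Let $\nu_v$ be the distribution of $(X(v,a),Z(v,a))$ for a random $a\in T$.

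For any family $\mu=(\mu_v)$ of distributions on such pairs, define
$$C(\mu)=\mathbb E_v\Pr\big[(x-x')(z-z')\le0\big],$$
where $(x,z)$ and $(x',z')$ are drawn independently from $\mu_v$. For $\mu=\nu$, the product is positive unless the event in (2) occurs, or two distinct alternatives share a tier, or $P$ and $Q$ disagree on them. Hence
$$C(\nu)\le\eta+\tau(T)+d(P|_T,\mathcal D).\tag{4}$$

We now reproduce $\nu$ on the full set of alternatives. A *rule* $\pi$ assigns to each $a\in\mathcal A$ a distribution $\pi_a$ on $\Gamma$. Let $\nu^\pi_v$ be the distribution of $(X(v,a),z_v)$ for a random $a\in\mathcal A$ and $z\sim\pi_a$. By the minimax theorem,
$$\min_\pi\mathbb E_v\|\nu_v-\nu_v^\pi\|_1=\max_{\varphi}\Big(\mathbb E_{a\in T}\mathbb E_v\,\varphi(v,X(v,a),Z(v,a))-\mathbb E_{\mathcal A}f_\varphi\Big).$$
Here $\varphi$ ranges over $[-1,1]$-valued functions, and
$$f_\varphi(a)=\max_{z\in\Gamma}\mathbb E_v\,\varphi(v,X(v,a),z_v)=\max_{j}\ \mathbb E_v\max_{\ell\in L_{j,v}}\varphi(v,X(v,a),\ell).$$
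The last equality holds because boxes are products. It shows that $f_\varphi\in\mathcal F$, a class that does not depend on $T$ or $Q$. Since the columns of $Z$ lie in $\Gamma$, the first term in the maximum is at most $\mathbb E_Tf_\varphi$. So some rule $\pi$ has $\mathbb E_v\|\nu_v-\nu^\pi_v\|_1\le\Delta(T)$.

The total variation distance between $\nu_v\otimes\nu_v$ and $\nu_v^\pi\otimes\nu^\pi_v$ is at most $\|\nu_v-\nu_v^\pi\|_1$. Therefore
$$C(\nu^\pi)\le C(\nu)+\Delta(T).\tag{5}$$

Draw a column from $\pi_a$ independently for every $a\in\mathcal A$. By safety, the resulting matrix $Z'$ is realized by some $Q'\in\mathcal D$. The profiles $P$ and $Q'$ agree on $(v,\{a,b\})$ whenever $(X(v,a)-X(v,b))(Z'(v,a)-Z'(v,b))>0$. Discarding the terms with $a=b$ from $C(\nu^\pi)$ gives
$$C(\nu^\pi)\ge(1-1/m)\,\mathbb E\,d(P,Q')\ge d(P,\mathcal D)-1/m.$$
Together with (4) and (5), this proves the lemma. ∎

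*Proof of Theorem 1.* Put $Y=d(P,\mathcal D)-d(P|_T,\mathcal D)$. We claim that $\mathbb E|Y|\le8\eta$. If $m\le t$ then $Y=0$, so assume $m>t$.

Let $\mathcal F_1$ be the class of Lemma 1 with $K=1$. For fixed $a_1,\dots,a_t$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\sigma\sup_{f\in\mathcal F_1}\frac1t\sum_i\sigma_if(a_i)=\frac1t\,\mathbb E_v\sum_{x\in[q]}\mathbb E_\sigma\Big|\sum_{i:X(v,a_i)=x}\sigma_i\Big|\le\sqrt{q/t}.$$
By (T2), $\mathbb E\Delta(T)\le2K\sqrt{q/t}\le\eta$. Also $\mathbb E\tau(T)\le1/q\le\eta$ and $1/m\le\eta$. All these error terms are nonnegative, so Lemma 1 yields $\mathbb E\max(Y,0)\le4\eta$.

Restricting a closest profile of $\mathcal D$ to $T$ shows that $\mathbb EY\ge0$. Thus $\mathbb E|Y|=2\,\mathbb E\max(Y,0)-\mathbb EY\le8\eta$.

For fixed $T$, formula (1) expresses $d(P|_T,\mathcal D)$ as the minimum of at most $N(t)$ averages over agents. By (T1), sampling the agents adds an expected error of at most $\eta$. By Markov's inequality, one round errs by more than $27\eta=\varepsilon$ with probability at most $1/3$. Taking the median reduces this to $\delta$.

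Sorting takes $O(t\log t)$ comparisons per agent. If $P\in\mathcal D$, every sampled profile lies in $\mathcal D$. ∎

### 3.2 Domains of Bounded Prefix Dimension

A *prefix* of a preference is the set of its top $p$ alternatives, for some $p$. The *prefix dimension* of $\mathcal D$ is the supremum, over profiles in $\mathcal D$, of the VC dimension of the family of all prefixes in the profile.

We call $\mathcal D$ *clonable* if, for every $Q\in\mathcal D$ and every alternative $a$, one can add a new alternative adjacent to $a$ in every preference and stay in $\mathcal D$. Whether it goes above or below $a$ may depend on the agent.

For a profile over $t$ alternatives, define
$$\rho(a,b)=\mathbb E_v|\mathrm{pos}_v(a)-\mathrm{pos}_v(b)|/t.$$
This metric is the probability that a prefix, of a random agent and of a random length in $[t]$, contains exactly one of $a$ and $b$.

**Lemma 2.** *Let $\mathcal D$ be clonable and let $Q\in\mathcal D$ have $t\ge4/\eta$ alternatives. Suppose every alternative $a$ is within $\rho$-distance $\eta/16$ of some member $r(a)$ of a set $R$. Then $Q$ has an $\eta$-sketch with $|R|$ boxes.*

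*Proof.* For each $r\in R$, take the box whose only column is $(\mathrm{pos}_v(r))_v$. This family is safe: clone each $r$ as often as its column is used, and delete the original alternatives.

Put $Z(v,a)=\mathrm{pos}_v(r(a))$ and $e(v,a)=|Z(v,a)-\mathrm{pos}_v(a)|$. The event in (2) implies
$$|\mathrm{pos}_v(a)-\mathrm{pos}_v(b)|\le2\max(e(v,a),e(v,b)).$$
At most $4e(v,a)+1$ alternatives lie within $2e(v,a)$ positions of $a$. By symmetry in $a$ and $b$, the event has probability at most $2(4\,\mathbb Ee+1)/t\le\eta/2+2/t\le\eta$. ∎

**Theorem 2.** *The single peaked domain has a swap distance estimator with sample complexity $O(\varepsilon^{-12}\log^2\frac1\varepsilon\log\frac1\delta)$.*

*Proof.* A profile is single peaked if all its prefixes are intervals of one axis. Hence $N(t)\le t!$. To clone $a$, put the clone next to $a$ on the axis. Each agent ranks first whichever of the two borders the interval that she prefers to $a$, choosing freely if this interval is empty.

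An interval separates at most two consecutive pairs of the axis $a_1,\dots,a_t$, so $\sum_i\rho(a_i,a_{i+1})\le2$. Scanning the axis greedily gives a set $R$ as in Lemma 2 with $|R|\le32/\eta+1$. Thus $K(\eta)=O(1/\eta)$, and Theorem 1 applies with $t=O(\varepsilon^{-5})$ and $s=O(\varepsilon^{-7}\log\frac1\varepsilon)$. ∎

**Theorem 3.** *Every clonable and succinct domain of finite prefix dimension has a swap distance estimator with sample complexity $\mathrm{poly}(1/\varepsilon)\log\frac1\delta$.*

*Proof.* Let $R$ be a maximal set of alternatives with pairwise $\rho>\eta/16$. By (T3), its size is polynomial in $1/\eta$. Apply Lemma 2 and Theorem 1. ∎

**Corollary 1.** *Theorem 3 applies to the single caved, single crossing, top restricted, bottom restricted, and peak-pit domains, to preferences single peaked on a circle, and to the $d$-Euclidean domain for fixed $d$. For fixed $k$, it also applies to the profiles whose agents split into $k$ groups that each lie in one of these domains or are single peaked.*

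*Proof.* Reversing preferences turns the single caved domain into the single peaked one. On a circle, prefixes are arcs, so the dimension is at most $3$. Cloning and counting work as in Theorem 2.

In a top restricted, bottom restricted, or peak-pit profile, every triple has a member that is never first or a member that is never last. So no triple is shattered by prefixes. Choosing such a condition for each triple gives $N(t)\le6^{t^3}$. Placing a clone directly below its original preserves each of these domains.

In a single crossing profile, the orders on a triple lie on a path of three adjacent swaps from an order to its reverse. Again some member is never first or never last, and the same cloning works. There are at most $\binom t2+1$ distinct preferences, so $N(t)\le(t!)^{t^2}$.

In a $d$-Euclidean profile, prefixes are cut out by balls, so the dimension is at most $d+1$. A clone can be placed at a generic point near its original. The bisecting hyperplanes leave at most $t^{2d}$ distinct preferences, so $N(t)\le(t!)^{t^{2d}}$.

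For $k$ groups, clone within each group and multiply the bounds on $N(t)$. A union of $k$ set systems of bounded VC dimension has bounded VC dimension. ∎

### 3.3 Group Separable and Medium Restricted Domains

A profile is *medium restricted* if every triple has a member that is never in the middle. It is *group separable* if every set of at least two alternatives splits into two nonempty parts such that each agent ranks one part wholly above the other.

Both domains have infinite prefix dimension. Indeed, the agents may go through the alternatives in a fixed order, each sending every alternative to her highest or lowest free position as she pleases. Sketches of such profiles need boxes with many columns.

A *clone set* is a nonempty set of alternatives that is contiguous in every preference.

**Lemma 3.** *Let $\mathcal D$ be either of these domains, and let $Q\in\mathcal D$.*

(a) *If $S$ is a clone set and each agent inserts a new alternative $x$ directly above or directly below $S$, the result lies in $\mathcal D$.*

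(b) *If $Q$ has at least two alternatives, they can be partitioned into at least two clone sets that the agents order in at most four ways.*

*Proof.* (a) For medium restriction, consider a triple containing $x$. If both other members lie in $S$, then $x$ is never in the middle. If exactly one does, the remaining member is never in the middle. If neither does, $x$ behaves like a member of $S$.

For group separability, consider a set $U\ni x$. If $U\subseteq S\cup\{x\}$, split off $x$. Otherwise replace $U\cap(S\cup\{x\})$ by one member of $S$, split the resulting set, and undo the replacement.

(b) For group separable profiles this is immediate. Let $Q$ be medium restricted. Among the partitions into at least two clone sets, take one with the fewest parts, and keep one alternative from each part. Colour each pair by the unordered partition of the agents that its comparison induces. If $x$ is never in the middle of $\{x,y,z\}$, then $xy$ and $xz$ have the same colour. So no triangle has three colours.

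Let $S$ be a connected component of one colour, with $|S|\ge2$, and let $x\notin S$. If $yz$ is an edge of this colour in $S$, then neither $xy$ nor $xz$ has this colour. Hence the member of $\{x,y,z\}$ that is never in the middle must be $x$. By connectivity, $x$ never lies between two members of $S$. So $S$ is a clone set, and by minimality it contains all the kept alternatives.

Every colour in use is therefore connected and spanning. By (T4) there are at most two colours. An agent's order is determined by her side in these two partitions of the agents. ∎

**Theorem 4.** *The group separable and medium restricted domains have swap distance estimators with sample complexity $\mathrm{poly}(1/\varepsilon)\log\frac1\delta$.*

*Proof.* Both domains are succinct. Their sets are indexed, respectively, by binary trees with labelled leaves and by a choice of one member from each triple. It remains to show that $K(\eta)=O(\eta^{-5})$.

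Let $Q\in\mathcal D$ have $t\ge6/\eta$ alternatives. Applying Lemma 3(b) recursively gives a rooted tree of clone sets with singleton leaves. The children of each node are ordered in at most four ways.

*The matrix.* Let $R$ be the set obtained by drawing $r=\lceil4/\eta\rceil$ independent random alternatives. For random $v,a,b$, the probability that no member of $R$ lies strictly between $a$ and $b$ in $\succ_v$ is at most
$$\frac1t+\frac2t\sum_{j=0}^{t}\Big(1-\frac jt\Big)^r\le\frac3t+\frac2{r+1}\le\eta.$$
Fix an $R$ for which this probability is at most $\eta$, and define
$$Z(v,a)=|\{x\in R:x\succeq_v a\}|.\tag{6}$$
Then (2) holds.

*The boxes.* For $a\notin R$, let $S(a)$ be the smallest node that contains $a$ and meets $R$. The child of $S(a)$ containing $a$ is disjoint from $R$.

Suppose that just one child of $S(a)$ meets $R$, and put $C=S(a)\cap R$. Within $R\cup\{a\}$, each agent ranks $a$ directly above or directly below $C$. So the column of $a$ lies in
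$$\Gamma_C=\prod_v\Big\{\min_{x\in C}Z(v,x)-1,\ \max_{x\in C}Z(v,x)\Big\}.$$
The sets $C$ form a laminar family on $R$, so there are at most $2r$ such boxes.

Otherwise, $S(a)$ is one of at most $r-1$ nodes with two or more children meeting $R$. Given this node, the column of $a$ is determined by at most four numbers: for each order of the children, the number of members of $S(a)\cap R$ above $a$. These alternatives and the members of $R$ thus have at most $(r+1)^5$ distinct columns. Make each such column a box.

*Safety.* Given a list of columns from these boxes, add one alternative to $Q$ for each column in turn. For the single-column box of $a$, insert it directly below the leaf $\{a\}$. For a column in $\Gamma_C$, choose a node $S$ with $S\cap R=C$, and insert it directly above or below $S$ as the column prescribes.

After each insertion, add the new alternative to the proper ancestors of the node used. All nodes remain clone sets with the same intersections with $R$. By Lemma 3(a), the profile stays in $\mathcal D$.

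Formula (6) gives every new alternative its prescribed column, and it is monotone along each preference. Deleting the old alternatives therefore leaves a realization. ∎

The polynomial bounds imply that a profile far from the domain has many small obstructions. The following corollary applies, for example, to the single peaked, single crossing, and group separable domains, by their characterizations in [7, 8].

**Corollary 2.** *Let $\mathcal D$ be covered by Theorem 3 or 4. Suppose that every profile outside $\mathcal D$ contains one with at most $k$ agents and $k$ alternatives. If $m\ge k$ and $d(P,\mathcal D)\ge\varepsilon$, then $k$ independent random agents and a random $k$-set of alternatives induce a profile outside $\mathcal D$ with probability at least $\varepsilon^{O(1)}$.*

*Proof.* Run one round of Algorithm 1 with accuracy $\varepsilon/2$, enlarging $K$ and $s$ if necessary so that $s,t\ge k$. With probability at least $2/3$ the sample lies outside $\mathcal D$. Take a union bound over its at most $(st)^k$ subprofiles with $k$ agents and $k$ alternatives. ∎

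### 3.4 Arbitrary Domains

A general domain need not allow cloning, and it may have infinitely many minimal forbidden configurations. We obtain safe boxes from a limit of its profiles.

**Theorem 5.** *For every neutral and normal domain $\mathcal D$ and every $\eta>0$, the number $K(\eta)$ is finite. Hence Problems 1 and 2 have sample complexity independent of $n$ and $m$.*

*Proof.* Suppose not. Then for each $k$ there is a profile $Q_k\in\mathcal D$ with at least $k$ alternatives and no $\eta$-sketch with at most $k$ boxes. Let $X_k$ be its tier matrix for $q=\lceil4/\eta\rceil$. Pass to a subsequence with limit $W$ as in (T5), and put $S_c=\{W^c>0\}$.

*Every finite matrix $Z$ of positive density in $W$ is realizable.* The density of $Z$ in $X_k$ is bounded away from zero for large $k$. The probability of choosing the same column twice tends to zero. So $Z$ occurs in some $X_k$ with distinct columns, though possibly with repeated rows. The corresponding preferences of $Q_k$, restricted to these columns, realize $Z$. They form a profile in $\mathcal D$, since repeating a preference does not affect membership.

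*Choosing lists.* Split $[0,1]$ into equal intervals $I_1,\dots,I_r$. Choose independent uniform points $x_i,y_i\in I_i$, and let
$$L(i,j)=\{c:(x_i,y_j)\in S_c\},\qquad \lambda=\sum_{i,j}\sum_{c\notin L(i,j)}\int_{I_i\times I_j}W^c.$$
The lists $L(i,j)$ are nonempty. Let $p_c(x,y)$ be the fraction of the cell $I_i\times I_j$ containing $(x,y)$ that lies in $S_c$. Then $\mathbb E\lambda\le\sum_c\int_{S_c}(1-p_c)$. This tends to zero as $r\to\infty$, by the Lebesgue density theorem.

By the same theorem, almost surely each $(x_i,y_j)$ is a density point of every $S_c$ that contains it. Fix $r$ and points with this property such that $\lambda<\eta/4$.

*Every matrix that obeys the lists is realizable.* Let the rows and columns of a finite matrix carry labels from $[r]$, and let every entry with labels $(i,j)$ lie in $L(i,j)$. For each row labelled $i$, choose an independent uniform point within $\theta$ of $x_i$. Do the same near $y_j$ for each column labelled $j$.

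As $\theta\to0$, the probability that every entry $c$ receives a point of $S_c$ tends to $1$. So the matrix has positive density in $W$, and it is realizable.

*A sketch of $Q_k$.* For a uniform $x\in[0,1]$, the point $\phi_kx$ selects an agent of $Q_k$, and $\psi_kx$ selects an interval $I_i$. Give each agent $v$ a label $i(v)$ drawn from the resulting conditional distribution. Independently, give each alternative $a$ a label $j(a)$ in the same way.

Apply (3) to the sets $\psi_k^{-1}(I_i)\times\psi_k^{-1}(I_j)$. It shows that the expected fraction of entries with $X_k(v,a)\notin L(i(v),j(a))$ tends to $\lambda$. For large $k$, fix labels for which this fraction is below $\eta/4$. Replace each such entry by a member of its list, and call the result $Z$.

The columns of $Z$ lie in the $r$ boxes $\prod_vL(i(v),j)$, $j\in[r]$, which form a safe family. The event in (2) requires $a=b$, a shared tier, or a replaced entry. Its probability is at most $1/k+1/q+\eta/2\le\eta$ for large $k$. For $k\ge r$, this contradicts the choice of $Q_k$. ∎

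### 3.5 An Exponential Lower Bound for Free Triples

Three alternatives form a *free triple* if all six of their orders occur in the profile. Let $\mathcal N$ be the domain of profiles with no free triple. It is neutral, normal, clonable, and succinct. Of the hypotheses of Theorem 3, it lacks only finite prefix dimension.

**Theorem 6.** *Any algorithm that solves the $(0,\varepsilon,\frac13,\mathcal N)$–Swap Distance Test for all $n$ and $m$ has sample complexity $2^{\Omega(1/\sqrt\varepsilon)}$.*

We give alternatives hidden $h$-bit addresses. A chain of $O(h)$ agents forces a free triple when two addresses coincide, and allows it to be avoided when they differ. Finding a coincidence takes about $2^{h/2}$ queries, while breaking the chains costs $\Omega(h^{-2})$ in swap distance.

**The alternatives.** Let $h\ge5$ and $L=4h$, and let $M$ be a large multiple of $10L$. There are three classes $A,B,C$ of $M$ alternatives each. The class $C$ is split into equal parts $C_1,\dots,C_L$. Every $x\in A\cup B$ has an *address* $x_1\cdots x_h\in\{0,1\}^h$.

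Each class has a *base order*. On $A$ and on $B$ it is lexicographic by address, with ties broken by name. On $C$ it is any fixed order in which all odd-indexed parts precede all even-indexed parts. Below, subsets of a class are always listed in base order.

For $a\in A$ and $b\in B$ define
$$J(a,b)=\begin{cases}2i&\text{if the addresses first differ at bit } i,\text{ and }a_i=0,\\ 2h+1&\text{if the addresses are equal},\\ L+2-2i&\text{if the addresses first differ at bit } i,\text{ and }a_i=1.\end{cases}$$
Then $2\le J\le L$. Moreover, $J$ is nondecreasing in $a$ and nonincreasing in $b$ along the base orders, because common prefixes lengthen as two addresses approach each other. So for each $k$ there is a merge $\Sigma_k$ of the two base orders in which
$$b\succ a\iff k\le J(a,b).$$

To each $j\in[L]$ we attach *rectangles* $A'\times B'\subseteq A\times B$:

- If $j$ is odd, it has the single rectangle $A\times B$.
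- If $j=2i$ with $i\in[h]$, it has $\{a:a_i=1\}\times B$ and $A\times\{b:b_i=0\}$.
- If $j=L+2-2i$ with $i\in[h]$, it has $\{a:a_i=0\}\times B$ and $A\times\{b:b_i=1\}$.

A pair with equal addresses lies in a rectangle of every $j$. A pair with different addresses lies in no rectangle of $j=J(a,b)$.

**The agents.** The profile $P$ has $n=10h+4$ agents of three kinds.

- *Chain agents* $w_0,\dots,w_{L+2}$. Agent $w_k$ ranks first the union of the parts $C_j$ with $j=k$ or $j\le k-2$, then $\Sigma_k$, and then the rest of $C$.
- One agent $u$, with $B\succ C\succ A$.
- For each $j$ and each of its rectangles $A'\times B'$, a *helper* with
$$B\setminus B'\ \succ\ C\setminus C_j\ \succ\ A'\ \succ\ C_j\ \succ\ A\setminus A'\ \succ\ B'.$$

For the chain agents we have
$$C_j\text{ is at the top in }w_k\ \Rightarrow\ k\ge j,\qquad C_j\text{ is at the bottom in }w_k\ \Rightarrow\ k\le j+1.\tag{7}$$
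We abbreviate $x\succ y\succ z$ as $xyz$.

**Lemma 4.** *Every free triple of $P$ contains some $a\in A$ and $b\in B$ with equal addresses.*

*Proof.* We find a missing order for every other triple.

**Case I: three members of one class.** Every agent lists the class as a concatenation of two subsequences of its base order. So the reverse of the base order on the triple is missing.

**Case II: $a,a'\in A$ and $y\notin A$, with $a$ before $a'$ in base order.** Only helpers with $A'\ne A$ can have $a'\succ a$, and they have $B'=B$. If $y\in B$, then $ya'a$ is missing. If $y\in C$, then $a'ay$ is missing.

**Case III: $b,b'\in B$ and $y\notin B$, with $b$ before $b'$ in base order.** Only helpers can have $b'\succ b$, and they then put $y$ between the two. So $yb'b$ is missing.

**Case IV: $c,c'\in C$ and $y\notin C$, with $c$ before $c'$ in base order.** Suppose that $yc'c$ occurs. A chain agent with $c'\succ c$ puts $y$ in the middle. So the order comes from a helper of some $j$, with $c\in C_j$, $c'\notin C_j$, and $y\in B\setminus B'$.

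Since $B'\ne B$, the index $j$ is even. Since $c'$ comes later in base order, its part also has an even index. The two indices thus differ by at least $2$. Only chain agents put a member of $B$ between two members of $C$. By (7), none of them has the higher-indexed part at the top and the lower-indexed part at the bottom. So one of $cyc'$ and $c'yc$ is missing.

**Case V: $a\in A$ and $b\in B$ with different addresses, and $c\in C_j$.** The order $acb$ can come only from a helper of $j$ whose rectangle contains $(a,b)$. The orders $abc$ and $cba$ can come only from chain agents. Write $J=J(a,b)$.

- If $j=J$, then $acb$ is missing.
- If $j<J$, any $w_k$ with $c$ at the bottom has $k\le J$ by (7), so it has $b\succ a$. Thus $abc$ is missing.
- If $j>J$, any $w_k$ with $c$ at the top has $k>J$ by (7), so it has $a\succ b$. Thus $cba$ is missing. ∎

**Lemma 5.** *If the empirical distributions of the addresses in $A$ and in $B$ are within total variation distance $1/10$, then $d(P,\mathcal N)\ge1/(300h^2)$.*

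*Proof.* Let $Q\in\mathcal N$. Couple a uniform $a\in A$ and a uniform $b\in B$ so that their addresses agree with probability at least $0.9$. Independently, choose a uniform $c_j\in C_j$ for each $j$. Also choose independent uniform $x$ and $y$ from the last tenths of $A$ and of $B$, respectively, in base order.

Let $G$ be the event that the addresses of $a$ and $b$ agree and that neither lies in the last tenth of its class. Then $\Pr[G]\ge0.7$.

We claim that on $G$, some agent's preference differs between $P$ and $Q$ on one of the pairs
$$\{a,c_j\},\ \{b,c_j\}\quad(j\in[L]),\qquad\{a,x\},\ \{x,b\},\ \{b,y\},\ \{y,a\}.\tag{8}$$
Suppose not. Then in $Q$, agents $w_0$ and $w_1$ have $b\succ y\succ a$, and agents $w_{L+1}$ and $w_{L+2}$ have $a\succ x\succ b$. So there is a $j\in[L]$ such that, in $Q$, agent $w_j$ has $b\succ a$ and agent $w_{j+1}$ has $a\succ b$.

Put $c=c_j$, and take a helper of $j$ whose rectangle contains $(a,b)$. Then $Q$ contains the following orders.

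| $w_0$ | $w_{L+2}$ | $u$ | the helper | $w_j$ | $w_{j+1}$ |
|---|---|---|---|---|---|
| $bac$ | $cab$ | $bca$ | $acb$ | $cba$ | $abc$ |

This is a free triple in $Q$, a contradiction. The claim follows.

For a fixed pair of alternatives, the probability that $G$ holds and the pair appears in (8) is at most $\max(L,20)/M^2=L/M^2$. By a union bound, $P$ and $Q$ disagree on at least $0.7M^2/L$ comparisons. Hence
$$d(P,Q)\ge\frac{0.7M^2/L}{n\binom{3M}2}\ge\frac{0.7}{4.5\cdot4h(10h+4)}\ge\frac1{300h^2}.\qquad∎$$

*Proof of Theorem 6.* For small $\varepsilon$, put $h=\lfloor(300\varepsilon)^{-1/2}\rfloor\ge5$ and $H=2^h$. We generate the addresses in two ways.

- **Yes distribution.** Split $\{0,1\}^h$ at random into two equal halves. Draw the addresses of $A$ independently from the first half, and those of $B$ from the second. By Lemma 4, $P\in\mathcal N$.
- **No distribution.** Draw all addresses independently from $\{0,1\}^h$. For large $M$, Lemma 5 gives $d(P,\mathcal N)\ge\varepsilon$ with probability at least $0.99$.

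A tester's acceptance probabilities under the two distributions must differ by at least $0.3$.

The answer to a query is determined by the agent and by the names and addresses of the two alternatives. So we may reveal these addresses to the tester. Fix its random choices, including the sampled agents. With $k$ queries it sees at most $r=2k$ addresses, and we may assume that it sees exactly $r$. We may also assume $r^2<H$, since otherwise we are done.

Under the no distribution, an address repeats with probability at most $r^2/(2H)$. Each sequence of $r$ distinct addresses has probability $H^{-r}$. Such a sequence determines which alternatives were queried, and hence the half to which each address must belong under the yes distribution. Its probability under that distribution is therefore at least
$$\Big(\frac2H\Big)^r\prod_{i=0}^{r-1}\frac{H/2-i}{H}\ \ge\ H^{-r}\Big(1-\frac{r^2}H\Big).$$
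So the tester's two views are within total variation distance $3r^2/(2H)=6k^2/H$. It follows that $k\ge\sqrt{H/20}=2^{\Omega(1/\sqrt\varepsilon)}$. ∎

In particular, Corollary 2 fails for $\mathcal N$. By Lemmas 4 and 5, a profile can be $\varepsilon$-far from $\mathcal N$ although only a $2^{-\Omega(1/\sqrt\varepsilon)}$ fraction of its triples are free.

### 3.6 Footrule and Maximum Displacement Distances

The footrule distance between two preferences is the sum of the displacements of all alternatives. It lies between the number of inverted pairs and twice that number [11]. Hence all bounds in Table 1 hold for testing distance $0$ against footrule distance $\varepsilon$, with the same normalization. Algorithm 1 also approximates the footrule distance within a factor of $2$ and an additive $O(\varepsilon)$.

For maximum displacement, take each agent's largest change of position, divide by $m$, and average over the agents. Here no bound independent of $m$ exists.

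**Proposition 1.** *Distinguishing single peaked profiles from profiles at maximum displacement distance at least $1/12$ from the single peaked domain, with error probability at most $1/3$, needs $\Omega(m)$ queries.*

*Proof.* Let $m$ be even and start with three unanimous agents. Choose distinct random $x_1,x_2,x_3$ from the top half, and let agent $i$ move $x_i$ to the last position.

In a single peaked profile, some $x_i$ is never last among the three. To reach such a profile, agent $i$ must reverse a pair that is at least $m/2$ positions apart, which displaces some alternative by at least $m/4$. So the modified profile has distance at least $1/12$.

The modified and unanimous profiles give the same answer to every query that avoids $x_1,x_2,x_3$. The first $k$ queries made on the unanimous profile involve one of them with probability at most $12k/m$. ∎

## 4 Discussion

For every neutral and normal domain, a poll of bounded size reveals the swap distance of an arbitrary profile to the domain. The dependence on the accuracy is polynomial for the classical domains of Table 1, and at least exponential in $1/\sqrt\varepsilon$ for free triples.

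Our results concern queries, and step 3 of Algorithm 1 may need exhaustive search on the sample. The polynomial exponents are large and we have not optimized them. Theorem 5 uses compactness and gives no explicit bound.

The main case that we leave open is Sen's value restriction, the absence of Condorcet cycles. Theorem 5 covers it, but we do not know whether polynomially many queries suffice. It contains the peak-pit and medium restricted domains, for which they do, and it is contained in $\mathcal N$, for which they do not.
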